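\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\DL}{\Delta L_i}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathcal{E}_\mu(\mathcal{A})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

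\title{Generalization Bounds via Centered Conditional $f$-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional $f$-information bounds of Wang and Mao scale an information term by the second moment of the loss difference plus an ``oracle'' term. We replace them with a centered bound that needs neither the oracle term nor bounded losses. It is never larger, it is optimal given the law of the loss difference and the value of the information, and it is an equality for the Gibbs algorithm. The gain can be polynomial in the sample size $n$. In stochastic convex optimization, the best rate that the earlier bounds can certify for any algorithm is $n^{-1/3}$ for convex losses and $n^{-1/2}$ for strongly convex losses. Removing the oracle term or changing the divergence does not help. With the same information term, the centered bound certifies the minimax rates $n^{-1/2}$ and $n^{-1}$ up to logarithmic factors, on every problem and in every dimension. The proof converts a stable algorithm, by resampling at several scales, into one whose loss differences carry little information whenever they fluctuate widely.
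\end{abstract}

\section{Introduction}

Information-theoretic bounds control the generalization error by the dependence between a training sample and the learned hypothesis \cite{RZ16,XR17}. In the supersample setting of Steinke and Zakynthinou \cite{SZ20}, a fair bit $U_i$ selects the $i$th training point from a pair $\Zt_i$, and dependence is measured by the conditional mutual information (CMI) with these bits. Later work reduced the information term by treating one point at a time \cite{BZV20}, by conditioning on one pair only \cite{RBTS21,ZTL22}, and by observing only the difference $\DL$ of the two losses in that pair \cite{WM23a}. Wang and Mao \cite[Theorem~3.1]{WM24} then reduced the factor in front of the information. For loss differences in $[-1,1]$ and $G_i=(-1)^{U_i}\DL$, they bound the expected generalization error by
\begin{equation}\label{eq:WM}
|\gen|\le\frac1n\sum_{i=1}^n\sqrt{2\big(\E[\DL^2]+|\E[G_i]|\big)\,I(\DL;U_i)}.
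\end{equation}
They also prove versions conditioned on $\Zt_i$ for several $f$-divergences, and a truncated version for unbounded losses.

Stochastic convex optimization (SCO) has become the standard test of such bounds, because accurate algorithms must retain much information there \cite{HRT23,Liv23,ADH24}. Wang and Mao \cite[Section~6]{WM24} note that their results do not overcome this obstacle, and expect it to extend to loss differences. Yueksel \cite{Yue26} has confirmed the extension. He also observes that \eqref{eq:WM} holds without the term $|\E[G_i]|$:
\begin{equation}\label{eq:Y}
|\gen|\le\frac1n\sum_{i=1}^n\sqrt{2\,\E[\DL^2]\,I(\DL;U_i)}.
\end{equation}
On his hard instances \eqref{eq:Y} has the right order, but so does $(\E[\DL^2])^{1/2}$ alone. This leaves open whether loss-difference information, scaled by a moment of the loss difference, can certify the minimax rate on all SCO problems.

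We show that the answer depends on centering. Given the pair $\Zt_i$, a constant can be subtracted from $\DL$ without changing its correlation with the selection bit or its information about it. The earlier bounds do not use this freedom, and we prove that this costs them a power of $n$ whatever the algorithm. Once the freedom is used, the minimax rates can be certified up to logarithms. The centered inequality itself follows from convex duality. Most of our work goes into proving that it is this strong.

Our contributions are the following: 1) We give a centered bound for general $f$-information and integrable losses (Theorem~\ref{thm:main}). It implies \eqref{eq:WM}, \eqref{eq:Y} and the conditional versions in \cite{WM24} (Corollaries~\ref{cor:mi} and~\ref{cor:other}); 2) We show that it is attained for every possible law of $\DL$, and by every Gibbs algorithm (Proposition~\ref{prop:tight}); 3) We determine the rates that \eqref{eq:WM} and \eqref{eq:Y} certify in SCO, and show that no other divergence does better without centering (Theorem~\ref{thm:lower}); 4) We convert any stable algorithm for a convex Lipschitz loss into one for which the centered bound is small (Theorem~\ref{thm:convert}). Table~\ref{tab:rates} lists the resulting rates.

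\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Convex & Strongly convex\\
\midrule
Bounds \eqref{eq:WM} and \eqref{eq:Y} (Theorem~\ref{thm:lower}) & $\Theta(n^{-1/3})$ & $\Theta(n^{-1/2})$\\
Centered bound given $\Zt_i$ (Corollary~\ref{cor:rates}) & $\widetilde\Theta(n^{-1/2})$ & $\widetilde\Theta(n^{-1})$\\
Minimax excess risk & $\Theta(n^{-1/2})$ & $\Theta(n^{-1})$\\
\bottomrule
\end{tabular}
\caption{Worst-case excess risk plus generalization bound, for the best algorithm. A tilde hides powers of $\log n$.}
\label{tab:rates}
\end{table}

\section{Preliminaries}

\paragraph{Notation}
All spaces are standard Borel, all maps are measurable, and logarithms are natural unless a base is shown. We write $P_X$ for the law of $X$, $\nu g$ for $\int g\,d\nu$, and $[m]$ for $\{1,\dots,m\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\paragraph{Generalization Error}
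A possibly randomized algorithm $\cA$ maps a sample $S=(Z_1,\dots,Z_n)\sim\mu^n$ to a hypothesis $W\in\cW$. For a loss $\ell:\cW\times\cZ\to[0,\infty)$, let $L_\mu(w)=\E_{Z\sim\mu}\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. We always assume that $\E L_\mu(W)$ and $\E L_S(W)$ are finite. The generalization error and the excess risk are
\[
\gen=\E[L_\mu(W)-L_S(W)],\qquad \Exc_\mu(\cA)=\E L_\mu(W)-\inf_{w\in\cW}L_\mu(w).
\]

\paragraph{Supersample Setting}
Let $\Zt$ consist of $n$ pairs $\Zt_i=(\Zt_{i,0},\Zt_{i,1})$ of independent draws from $\mu$. Let $U_1,\dots,U_n$ be fair bits, independent of each other and of $\Zt$, and set $Z_i=\Zt_{i,U_i}$. With $\eps_i=(-1)^{U_i}$ and $\DL=\ell(W,\Zt_{i,1})-\ell(W,\Zt_{i,0})$,
\begin{equation}\label{eq:gen}
\gen=\frac1n\sum_{i=1}^n\E[\eps_i\DL].
\end{equation}
The law of $\DL$ is symmetric, but its law given $\Zt_i$ need not be. We call a random element $V_i$ \emph{side information} if it is independent of $U_i$. Examples are a constant, the pair $\Zt_i$, and $(\Zt,U_{-i})$, where $U_{-i}=(U_j)_{j\ne i}$.

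\paragraph{$f$-Divergence and $f$-Information}
Let $\phi:[0,\infty)\to\R$ be continuous and convex with $\phi(1)=0$. Put $\mathrm D_\phi(P\|Q)=\E_Q\phi(dP/dQ)$ and $I_\phi(X;Y)=\mathrm D_\phi(P_{X,Y}\|P_XP_Y)$. The same quantity under the conditional law given $V$ is the random variable $I^V_\phi(X;Y)$. We drop the subscript for mutual information, where $\phi(x)=x\log x$. Define the even convex functions
\[
\Psi_\phi(x)=\frac{\phi(1+x)+\phi(1-x)}2\quad(|x|\le1),\qquad
\Psi_\phi^*(y)=\max_{|x|\le1}\{xy-\Psi_\phi(x)\}.
\]
If $\eps$ is a uniform sign and $\eta=\E[\eps\mid X]$, then $P_{X,\eps}$ has density $1+\eps\eta$ with respect to $P_XP_\eps$. Hence
\begin{equation}\label{eq:eta}
\E\eta=0,\qquad \E[\eps X]=\E[\eta X],\qquad I_\phi(X;\eps)=\E\Psi_\phi(\eta).
\end{equation}

\section{Centered Conditional $f$-Information Bounds}\label{sec:bounds}

The bounds of this section all come from one lemma. For an integrable real random variable $X$ and $r\ge0$, let
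\begin{equation}\label{eq:B}
\cB_\phi(P_X,r)=\inf_{c\in\R,\ t>0}\frac{r+\E\,\Psi_\phi^*\big(t(X-c)\big)}{t}.
\end{equation}
This is finite because $0\le\Psi_\phi^*(y)\le|y|$.

\begin{lem}\label{lem:dual}
$\cB_\phi(P_X,r)$ is the maximum of $|\E[\eps X]|$ over all couplings of $P_X$ with a uniform sign $\eps$ such that $I_\phi(X;\eps)\le r$.
\end{lem}

This is a duality of the kind studied by Agrawal and Horel \cite{AH21}, here with both marginals fixed. The center $c$ is the multiplier of the constraint $\E\eps=0$. Applying the lemma conditionally to each term of \eqref{eq:gen} gives our general bound.

\begin{thm}\label{thm:main}
For every algorithm, every $\phi$ and all side information $V_1,\dots,V_n$,
\[
|\gen|\le\frac1n\sum_{i=1}^n\E\,\cB_\phi\big(P_{\DL|V_i},\,I_\phi^{V_i}(\DL;U_i)\big).
\]
\end{thm}

The proofs for this section are in Appendix~\ref{app:bounds}.

\subsection{Mutual Information Bound}

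For mutual information, $\Psi_\phi$ is $\psi(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, and $\Psi_\phi^*=\log\cosh$. Inverses below are taken on $[0,1]$.

\begin{cor}\label{cor:mi}
If the conditional variances are finite, then
\begin{align}
|\gen|&\le\frac1n\sum_{i=1}^n\E\Big[\sqrt{\Var(\DL\mid V_i)}\;\psi^{-1}\big(I^{V_i}(\DL;U_i)\big)\Big]\label{eq:psi}\\
&\le\frac1n\sum_{i=1}^n\E\sqrt{2\Var(\DL\mid V_i)\,I^{V_i}(\DL;U_i)}.\label{eq:var}
\end{align}
If only $\|\DL\|_p<\infty$ for some $p\in(1,2]$, then $|\gen|\le\frac1n\sum_i\|\DL\|_p\,(2I(\DL;U_i))^{1-1/p}$.
\end{cor}

For constant $V_i$, \eqref{eq:var} is \eqref{eq:Y}, and \eqref{eq:psi} is strictly smaller unless all the information terms vanish. For $V_i=\Zt_i$, \eqref{eq:var} has the same information term as the conditional form of \eqref{eq:WM} \cite[Theorem~B.1]{WM24}. The factor $\E[\DL^2\mid\Zt_i]+|\E[G_i\mid\Zt_i]|$ of that bound becomes a conditional variance.

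\subsection{Other $f$-Information Bounds and Tightness}

We use the generators of \cite{WM24}: $(x-1)^2$ for $\chi^2$, $(\sqrt x-1)^2$ for squared Hellinger, and $x\log\frac{2x}{1+x}+\log\frac2{1+x}$ for Jensen--Shannon.

\begin{cor}\label{cor:other}
For these three divergences and finite conditional variances,
\[
|\gen|\le\frac1n\sum_{i=1}^n\E\sqrt{\frac{2}{\phi''(1)}\Var(\DL\mid V_i)\,I_\phi^{V_i}(\DL;U_i)},
\]
where $2/\phi''(1)$ equals $1$, $4$ and $4$ respectively.
\end{cor}

With $v=\E[\DL^2\mid\Zt_i]$ and $g=|\E[G_i\mid\Zt_i]|$, the corresponding factors in \cite[Theorems~B.2, 3.2 and~3.3]{WM24} are $2v+2g$, $4v+2g$ and $16v+4g$.

\begin{prop}\label{prop:tight}
(a) For every $\phi$, every $n$, every symmetric integrable law $P$ and every $r\ge0$, there are a learning problem and an algorithm such that $\DL\sim P$ and $I_\phi(\DL;U_i)\le r$ for all $i$, and $\gen=\cB_\phi(P,r)$.

(b) Let $P_{W|S}(dw)\propto e^{-\beta\sum_j\ell(w,Z_j)}\pi(dw)$, for any prior $\pi$ and any $\beta>0$. Then Theorem~\ref{thm:main} holds with equality for mutual information and $V_i=(\Zt,U_{-i})$.
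\end{prop}

By (a), nothing better than Theorem~\ref{thm:main} follows from the law of $\DL$ and an upper bound on $I_\phi(\DL;U_i)$. Taking $P$ on two points shows that $\psi^{-1}$ in \eqref{eq:psi} and the constants in Corollary~\ref{cor:other} are optimal.

\section{Certified Rates in Stochastic Convex Optimization}\label{sec:sco}

We now measure the size of the improvement. Let $\cC_0$ be the class of problems in which $\cW$ is a closed convex subset of a Euclidean unit ball of any finite dimension, $\ell$ takes values in $[0,1]$, and each $\ell(\cdot,z)$ is convex and $1$-Lipschitz. Let $\cC_1$ be the subclass in which each $\ell(\cdot,z)$ is $\frac18$-strongly convex. A generalization bound $\mathsf B_\mu(\cA)$ is useful when it is small for an accurate algorithm. We therefore define the rate that it \emph{certifies} as
\[
\cR_n(\mathsf B,\cC)=\sup_{(\cW,\cZ,\ell)\in\cC}\ \inf_{\cA}\ \sup_\mu\ \big\{\Exc_\mu(\cA)+\mathsf B_\mu(\cA)\big\}.
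\]
This is at least the minimax excess risk, which has order $n^{-1/2}$ on $\cC_0$ and $n^{-1}$ on $\cC_1$. Complete proofs for this section, including these classical rates, are in Appendix~\ref{app:sco}.

\subsection{Uncentered Bounds}

The earlier bounds share a common lower bound,
\[
\sU_\mu(\cA)=\frac1n\sum_{i=1}^n\E\big|\DL\cdot\E[\eps_i\mid\DL]\big|.
\]

\begin{lem}\label{lem:floor}
Each of the following is at least $\sU_\mu(\cA)$: the bounds of \cite[Theorems~3.1--3.3, 4.1, B.1 and~B.2]{WM24}; the bound \eqref{eq:Y}; and the bound of Theorem~\ref{thm:main}, for any $\phi$ and $V_i$, when $c$ is fixed at $0$ in \eqref{eq:B}.
\end{lem}

\begin{thm}\label{thm:lower}
For $\lambda\in\{0,1\}$ and $n\ge128$, there is a problem in $\cC_\lambda$ such that, for every $\alpha\in[\frac1n,\frac1{128}]$ and every algorithm,
\[
\sup_\mu\Exc_\mu(\cA)\le\alpha\quad\Longrightarrow\quad\sup_\mu\sU_\mu(\cA)\gtrsim\frac1{n\alpha^{2-\lambda}}.
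\]
Consequently, for large $n$, every bound $\mathsf B$ in Lemma~\ref{lem:floor} has $\cR_n(\mathsf B,\cC_0)\gtrsim n^{-1/3}$ and $\cR_n(\mathsf B,\cC_1)\gtrsim n^{-1/2}$. Both orders are attained by \eqref{eq:WM} and \eqref{eq:Y}.
\end{thm}

The proof uses the fingerprinting and second-moment argument of \cite{SU17,ADH24,Yue26}. We add to the loss a two-valued term that does not depend on $w$. It keeps $|\DL|$ large without hiding any information.

\subsection{The Centered Bound}

Write $\sV$ for the bound \eqref{eq:var} with the conditioning used in \cite{WM24}:
\[
\sV_\mu(\cA)=\frac1n\sum_{i=1}^n\E\sqrt{2\Var(\DL\mid\Zt_i)\,I^{\Zt_i}(\DL;U_i)}.
\]
Call a map from $\cZ^m$ to a normed space \emph{$\gamma$-stable} if changing one coordinate moves its value by at most $\gamma$.

\begin{thm}\label{thm:convert}
There is a universal constant $C$ with the following property. Let $\cW$ be a closed convex subset of a finite-dimensional normed space, and let each $\ell(\cdot,z)$ be convex and $1$-Lipschitz. Let $A:\cZ^m\to\cW$ be $\gamma$-stable, with $m\ge2$, and let $n\ge Cm\log^{14}m$. Then there is a randomized algorithm $\cA$ on $n$ points, returning a convex combination of at most $Cm^2\log^2m$ outputs of $A$, such that for every $\mu$,
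\[
\Exc_\mu(\cA)\le\Exc_\mu(A),\qquad \sV_\mu(\cA)\le C\big(\gamma+\Exc_\mu(A)\big)\log^2m.
\]
\end{thm}

Taking $A$ to be regularized empirical risk minimization gives the following.

\begin{cor}\label{cor:rates}
For large $n$, $\cR_n(\sV,\cC_0)\lesssim n^{-1/2}\log^9n$ and $\cR_n(\sV,\cC_1)\lesssim n^{-1}\log^{16}n$.
\end{cor}

For these same algorithms, on the problems of Theorem~\ref{thm:lower}, every bound in Lemma~\ref{lem:floor} is $\gtrsim\log^{-14}n$ at some $\mu$.

The construction rests on a resampling rule that controls the fourth moment of every stable statistic by its second moment.

\begin{lem}\label{lem:resample}
For each $m\ge2$ there are a number $1\le\kappa\lesssim(\log\log 8m)^4$ and a randomized rule as follows. The rule receives $m$ disjoint groups of $O(\log^{12.5}m)$ points and, without looking at their values, selects $m^2$ tuples in $\cZ^m$. The $k$th coordinate of each tuple comes from the $k$th group. Let $\nu$ be the empirical measure of the tuples. If the points are i.i.d.\ from $\mu$ and $g:\cZ^m\to\R$ is $\gamma$-stable, then $X=\nu g-\mu^mg$ satisfies
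\[
\E X=0,\qquad \E X^2\le m\gamma^2,\qquad \E X^4\le\kappa\,(\E X^2+\gamma^2)^2.
\]
\end{lem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:convert}]
Let $K=\lceil64\kappa\log m\rceil$. Apply the rule independently to $2K$ disjoint parts of the sample, obtaining $\nu_1,\dots,\nu_{2K}$, and put $Y_k=\nu_kA$. Draw $T_1,\dots,T_K$ independently from the density $4\cos^2(2\pi t)$ on $[\frac14,\frac34]$, and return
\begin{equation}\label{eq:alg}
W=\frac1K\sum_{k=1}^K\big(T_kY_{2k-1}+(1-T_k)Y_{2k}\big).
\end{equation}
The $Y_k$ are nearly optimal, so convexity forces the loss at a typical point to be nearly affine between them. Given $\Zt_i$, the loss difference is thus an affine function of $(T_k)$ that does not involve $U_i$, plus a remainder of some small size $R$. Let $\sigma$ be the scale on which the affine part fluctuates. If $\sigma$ is large, Lemma~\ref{lem:resample} shows that with high probability some $T_k$ has slope at least $\sigma/K$. This $T_k$ masks the remainder, and the information is $O(K^2R^2/\sigma^2)$. The unknown scale $\sigma$ cancels in the product with the variance. Appendix~\ref{app:convert} gives the full proof.
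\end{proof}

\paragraph{Both Factors Are Needed}
With $V_i=(\Zt,U_{-i})$, the bound \eqref{eq:psi} is at most $\gamma$ for any deterministic $\gamma$-stable algorithm, since $\DL$ then takes two values at most $2\gamma$ apart. This certifies the minimax rates without logarithms, but it only restates the stability bound \cite{BE02}. In Corollary~\ref{cor:rates}, by contrast, neither factor suffices. The information factor $\frac1n\sum_i\E(2I^{\Zt_i}(\DL;U_i))^{1/2}$ is at least $\sU_\mu(\cA)$ when $|\DL|\le1$, so Theorem~\ref{thm:lower} applies to it. For the variance factor we have the following.

\begin{prop}\label{prop:sd}
Let $\mathsf S_\mu(\cA)=\frac1n\sum_i\E\sqrt{\Var(\DL\mid\Zt_i)}$. For large $n$, $\cR_n(\mathsf S,\cC_0)\gtrsim n^{-1/4}$ and $\cR_n(\mathsf S,\cC_1)\gtrsim n^{-1/2}$.
\end{prop}

\section{Other Related Works and Limitations}

Centering has been used before. Zhou, Tian and Liu \cite{ZTL24} apply a conditional change of measure to obtain an exact bound for Gaussian mean estimation. Momeni Hamaneh, Mojahedian and Yassaee \cite{MMY26} derive supersample bounds for another dependence measure from a centered H\"older inequality. Yueksel \cite{Yue26} centers the loss difference at the population minimizer, and shows that for his regularized linear models the residual alone has the order of the gap. For the Gibbs algorithm, an exact formula through the symmetrized KL information is due to Aminian et al.\ \cite{ABT21}. Our resampling rule builds on bagging \cite{Bre96}, and its analysis adapts the global hypercontractivity argument of Keevash, Lifshitz, Long and Minzer \cite{KLLM}.

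Three earlier approaches avoid the SCO lower bounds in other ways. Wang and Mao \cite{WM23b} multiply the information by a stability parameter. Sefidgaran, Nadjahi and Zaidi \cite{SNZ25} measure the CMI of a projected and quantized hypothesis, and obtain vanishing bounds on the known hard instances. Dong et al.\ \cite{DGG25} obtain exactly tight bounds for bounded losses by binarizing the loss before measuring information. Theorem~\ref{thm:lower} makes no claim about these bounds. Corollary~\ref{cor:rates} differs from them in that it uses the information in the unmodified loss difference, with a prefactor that cannot give the rate by itself.

Theorem~\ref{thm:convert} concerns one specially designed algorithm, and does not say that $\sV$ is small for every accurate one. We have not optimized the logarithmic factors, and we do not know whether they can be removed when $V_i=\Zt_i$. The problems in Theorem~\ref{thm:lower} have dimension polynomial in $n$. All results are in expectation, and we have not evaluated the bounds numerically.

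\begin{thebibliography}{99}\small
\bibitem{RZ16} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{XR17} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
\bibitem{SZ20} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
\bibitem{BZV20} Y. Bu, S. Zou and V. V. Veeravalli. Tightening mutual information based bounds on generalization error. arXiv:1901.04609, 2019.
\bibitem{RBTS21} B. Rodr\'iguez-G\'alvez, G. Bassi, R. Thobaben and M. Skoglund. On random subset generalization error bounds and the stochastic gradient Langevin dynamics algorithm. IEEE Information Theory Workshop, 2020.
\bibitem{ZTL22} R. Zhou, C. Tian and T. Liu. Individually conditional individual mutual information bound on generalization error. IEEE Transactions on Information Theory, 2022.
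\bibitem{WM23a} Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. ICML, 2023.
\bibitem{WM24} Z. Wang and Y. Mao. Generalization bounds via conditional $f$-information. NeurIPS, 2024. arXiv:2410.22887.
\bibitem{HRT23} M. Haghifam, B. Rodr\'iguez-G\'alvez, R. Thobaben, M. Skoglund, D. M. Roy and G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.
\bibitem{Liv23} R. Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS, 2023.
\bibitem{ADH24} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. ICML, 2024.
\bibitem{Yue26} H. Yueksel. An accuracy--information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.
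\bibitem{AH21} R. Agrawal and T. Horel. Optimal bounds between $f$-divergences and integral probability metrics. JMLR, 2021.
\bibitem{SU17} T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
\bibitem{BE02} O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem{ZTL24} R. Zhou, C. Tian and T. Liu. Exactly tight information-theoretic generalization error bound for the quadratic Gaussian problem. IEEE Journal on Selected Areas in Information Theory, 2024.
\bibitem{MMY26} M. H. Momeni Hamaneh, M. M. Mojahedian and M. H. Yassaee. Generalization bounds via vector-valued $L_p$ correlation $V_\alpha$. arXiv:2610.29425, 2026.
\bibitem{ABT21} G. Aminian, Y. Bu, L. Toni, M. R. D. Rodrigues and G. Wornell. Characterizing the generalization error of Gibbs algorithm with symmetrized KL information. arXiv:2107.13656, 2021.
\bibitem{Bre96} L. Breiman. Bagging predictors. Machine Learning, 1996.
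\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. arXiv:1906.05568, 2019.
\bibitem{WM23b} Z. Wang and Y. Mao. Sample-conditioned hypothesis stability sharpens information-theoretic generalization bounds. NeurIPS, 2023.
\bibitem{SNZ25} M. Sefidgaran, K. Nadjahi and A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. arXiv:2510.23485, 2025.
\bibitem{DGG25} Y. Dong, H. Guo, T. Gong, W. Wen and C. Li. Exactly tight information-theoretic generalization bounds via binary Jensen--Shannon divergence. ICML, 2025.
\bibitem{Sion58} M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.
\bibitem{SSSS09} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. COLT, 2009.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

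\begin{lem}\label{lem:series}
Let $\phi$ generate the KL, $\chi^2$, squared Hellinger or Jensen--Shannon divergence. With $\eta$ as in \eqref{eq:eta} and $I_\phi=I_\phi(X;\eps)$,
\[
\sqrt{\E\eta^2}\le\Psi_\phi^{-1}(I_\phi)\le\sqrt{2I_\phi/\phi''(1)},\qquad I_\phi\le\Psi_\phi(1)\,\E\eta^2.
\]
\end{lem}

\begin{proof}
The second derivatives of the generators are $1/x$, $2$, $\frac12x^{-3/2}$ and $1/(x(1+x))$. Each is completely monotone, and analytic in the disc $|x-1|<1$. Hence $\Psi_\phi(x)=\sum_{k\ge1}\phi^{(2k)}(1)x^{2k}/(2k)!$ with nonnegative coefficients, and by continuity this also holds at $\pm1$. It follows that $s\mapsto\Psi_\phi(\sqrt s)$ is increasing and convex, and that $\frac12\phi''(1)x^2\le\Psi_\phi(x)\le\Psi_\phi(1)x^2$. Now apply \eqref{eq:eta} and Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $T$ have density $4\cos^2(2\pi t)$ on $[\frac14,\frac34]$, and let $U$ be an independent fair bit. If $e_0,e_1:[\frac14,\frac34]\to[-\delta,\delta]$ are $\delta$-Lipschitz, then $I(T+e_U(T);U)\le1600\,\delta^2$.
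\end{lem}

\begin{proof}
We may assume $\delta\le\frac12$. Let $s$ be the square root of the density of $T$, extended by zero. It is $4\pi$-Lipschitz on $\R$. Extend $e_u$ continuously by constants and put $h(t)=t+e_u(t)$. This is an increasing bi-Lipschitz bijection with $|h'-1|\le\delta$ almost everywhere. The density $p_u$ of $h(T)$ satisfies $(p_u\circ h)h'=s^2$. A change of variables gives
\[
\|\sqrt{p_u}-s\|_2=\|s-(s\circ h)\sqrt{h'}\|_2\le\|s(1-\sqrt{h'})\|_2+\|(s-s\circ h)\sqrt{h'}\|_2\le\delta+6\pi\delta\le20\delta.
\]
Here we used that $h'\le\frac32$, and that $|s-s\circ h|$ is at most $4\pi\delta$ and vanishes outside an interval of length $\frac32$. By Lemma~\ref{lem:series}, with $\eta=(p_0-p_1)/(p_0+p_1)$ and $\psi(1)<1$, the information is at most
\[
\int\frac{(p_0-p_1)^2}{2(p_0+p_1)}\le\|\sqrt{p_0}-\sqrt{p_1}\|_2^2\le(40\delta)^2.\qedhere
\]
\end{proof}

We will use the following fact twice. If $\bar\xi$ is the mean of $N$ independent copies of a centered random vector $\xi$ in a Hilbert space, then expanding the fourth power gives
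\begin{equation}\label{eq:four}
\E\|\bar\xi\|^4\le3N^{-2}(\E\|\xi\|^2)^2+N^{-3}\E\|\xi\|^4.
\end{equation}

For the last lemma, let $g:\cZ^m\to\R$ be $\gamma$-stable with $\mu^mg=0$. Then $g$ has range of length at most $m\gamma$, and $\|g\|_2^2\le m\gamma^2$ by the Efron--Stein inequality. Let $E_k$ integrate out the $k$th variable and let $\partial_k=\mathrm{Id}-E_k$. A set as subscript denotes the product of the operators over that set. The functions $g_B=\partial_BE_{[m]\setminus B}\,g$ are orthogonal and sum to $g$. Put
\[
\sN(r)=\sum_{B\subseteq[m]}r^{|B|}\|g_B\|_2^2.
\]
An \emph{$M$-array} has $m$ rows, each in $\cZ^M$. Let $F_M$ be the function of an array that averages $g$ over the $M^m$ tuples with one entry from each row. An \emph{$(M,Q)$-pool} consists of $Q$ candidates for each row, all independent with law $\mu^M$. Choosing one candidate per row gives $Q^m$ arrays, and $\Av$ denotes the average over them.

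\begin{lem}\label{lem:hyper}
For an array with i.i.d.\ entries, $\E F_M^2=\sN(1/M)$. For an $(M,Q)$-pool with $M\ge6$,
\begin{equation}\label{eq:pool}
\E\big(\Av[F_M^2]\big)^2\le\Big(\sN\Big(\frac{1+5/Q}{M}\Big)+\gamma^2\Big)^2.
\end{equation}
In particular, taking $Q=1$,
\begin{equation}\label{eq:array}
\E F_M^4\le\big(\sN(6/M)+\gamma^2\big)^2.
\end{equation}
\end{lem}

\begin{proof}
Two independently chosen tuples of an array use the same position in each row independently with probability $1/M$. Given the set $B'$ of such rows, the expected product of the two values of $g$ is $\sum_{B\subseteq B'}\|g_B\|_2^2$. This proves the first claim.

\emph{One row.} Put $\rho^2=(1+4/Q)/M\le1$, $\zeta=2/(QM^3)$ and $\sT_k=E_k+\rho\,\partial_k$. Let $h$ be a bounded map from $\cZ$ to a separable Hilbert space $H$. Let $\bar h_q$ be its mean over the $q$th candidate for a row, and let $\Phi h=Q^{-1/2}(\bar h_q)_{q\le Q}\in H^Q$. Write $a=\mu h$, $\bar h_1=a+\bar\xi$ and $s=\E\|\bar\xi\|^2=\E\|\partial h\|^2/M$. By \eqref{eq:four},
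\[
\Var\|\bar h_1\|^2\le\E\big(2\ip a{\bar\xi}+\|\bar\xi\|^2\big)^2\le8\|a\|^2s+6s^2+2M^{-3}\E\|\partial h\|^4.
\]
Since $\E\|\Phi h\|^4=(\|a\|^2+s)^2+Q^{-1}\Var\|\bar h_1\|^2$, we obtain
\begin{equation}\label{eq:onerow}
\E\|\Phi h\|^4\le\big(\|a\|^2+(1+4/Q)s\big)^2+\zeta\,\E\|\partial h\|^4=(\E\|\sT h\|^2)^2+\zeta\,\E\|\partial h\|^4.
\end{equation}

\emph{All rows.} Let $\Phi_k$ act on the $k$th variable using the candidates for row $k$, so that $\Av[F_M^2]=\|\Phi_1\cdots\Phi_mg\|^2$. We claim that for $0\le k\le m$,
\[
\E\big(\Av[F_M^2]\big)^2\le\sum_{B\subseteq[k]}\zeta^{|B|}\,\E\Big(E_{[k]\setminus B}\big\|\Phi_{k+1}\cdots\Phi_m\sT_{[k]\setminus B}\,\partial_Bg\big\|^2\Big)^2.
\]
On the right, $\E$ integrates the variables in $B$ and the candidates for rows $k+1,\dots,m$. For $k=0$ this is an identity. To pass from $k$ to $k+1$, fix $B$, the variables in $B$ and the candidates for rows $k+2,\dots,m$. Regard $\Phi_{k+2}\cdots\Phi_m\sT_{[k]\setminus B}\partial_Bg$ as a function of variable $k+1$ with values in $L^2(\mu^{[k]\setminus B};\R^{Q^{m-k-1}})$, and apply \eqref{eq:onerow}. Operators on different variables commute, so the two resulting terms are those indexed by $B$ and $B\cup\{k+1\}$.

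Take $k=m$. The term $B=\emptyset$ equals $\sN(\rho^2)^2$. For $B\ne\emptyset$, stability gives $|\partial_Bg|\le2^{|B|}\gamma$, and each $\sT_k=\rho\,\mathrm{Id}+(1-\rho)E_k$ contracts the supremum norm. The remaining terms therefore sum to at most
\[
\gamma^2\sum_B(4\zeta)^{|B|}\|\sT_{[m]\setminus B}\partial_Bg\|_2^2
=\gamma^2\sum_B\sum_{B'\supseteq B}(4\zeta)^{|B|}\rho^{2|B'\setminus B|}\|g_{B'}\|_2^2
=\gamma^2\sN(\rho^2+4\zeta).
\]
As $\rho^2+4\zeta\le(1+5/Q)/M$ and $\sN$ is nondecreasing, \eqref{eq:pool} follows.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:bounds}}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\mathcal H$ be the set of functions $\eta$ of $X$ with $|\eta|\le1$. It is convex and weakly compact in $L^2(P_X)$. By \eqref{eq:eta}, the admissible couplings correspond to the $\eta\in\mathcal H$ with $\E\eta=0$ and $\E\Psi_\phi(\eta)\le r$. This set contains $0$ and is invariant under $\eta\mapsto-\eta$, so we may drop the absolute value. For $c\in\R$ and $s>0$, let
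\[
\mathcal L(\eta;c,s)=\E[(X-c)\eta]-s\big(\E\Psi_\phi(\eta)-r\big).
\]
The first term is weakly continuous on $\mathcal H$, being a uniform limit of the same expression with $X$ truncated. The map $\eta\mapsto\E\Psi_\phi(\eta)$ is convex and norm continuous, hence weakly lower semicontinuous. So $\mathcal L$ is concave and upper semicontinuous in $\eta$ on a compact convex set, and affine in $(c,s)$. Under these conditions Sion's theorem \cite{Sion58} gives $\max_\eta\inf_{c,s}\mathcal L=\inf_{c,s}\max_\eta\mathcal L$.

On the left, the infimum is $\E[X\eta]$ for admissible $\eta$ and $-\infty$ otherwise. On the right, pointwise maximization gives $sr+s\,\E\Psi_\phi^*((X-c)/s)$, with the right derivative of $\Psi_\phi^*$ supplying a measurable maximizer. Substituting $t=1/s$ gives \eqref{eq:B}. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:mi}--\ref{cor:other}}

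Given $V_i$, the sign $\eps_i$ is still uniform. By Lemma~\ref{lem:dual},
\[
|\E[\eps_i\DL\mid V_i]|\le\cB_\phi\big(P_{\DL|V_i},I_\phi^{V_i}(\DL;U_i)\big).
\]
The right side is measurable, since the infimum in \eqref{eq:B} may be taken over rationals. The theorem now follows from \eqref{eq:gen}.

For any coupling in Lemma~\ref{lem:dual}, $|\E[\eps X]|=|\E[\eta(X-\E X)]|\le(\Var X\cdot\E\eta^2)^{1/2}$. For the four divergences of Lemma~\ref{lem:series} and $r\le\Psi_\phi(1)$, it follows that
\[
\cB_\phi(P_X,r)\le\sqrt{\Var X}\;\Psi_\phi^{-1}(r)\le\sqrt{2r\Var X/\phi''(1)}.
\]
This proves \eqref{eq:psi}, \eqref{eq:var} and Corollary~\ref{cor:other}. For $p\in(1,2]$ and $q=p/(p-1)\ge2$, we have $\E|\eta|^q\le\E\eta^2\le2I(X;\eps)$. H\"older's inequality then gives the last claim of Corollary~\ref{cor:mi}. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

(a) Let $(X,\eps)$ be an admissible coupling with $\E[\eps X]=\cB_\phi(P,r)$. Let $\mu$ be uniform on $[0,1]$. The algorithm draws independent copies $\xi_1,\dots,\xi_n$ of $\eps X$ and returns $W=(S,\xi_1,\dots,\xi_n)$. Define $\ell(W,z)=\max_j|\xi_j|-\xi_i$ if $i$ is the first index with $Z_i=z$, and $\ell(W,z)=\max_j|\xi_j|$ if there is none. Almost surely $\DL=\eps_i\xi_i$, so $\gen=\E[\eps X]$.

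The law of $(\DL,\eps_i)$ is the equal mixture of the laws of $(X,\eps)$ and $(-X,-\eps)$. These have the same marginals because $P$ is symmetric. Hence $\DL\sim P$, and $I_\phi(\DL;U_i)\le r$ by convexity of $\mathrm D_\phi$.

(b) By Bayes' rule, the odds of $U_i=0$ given $(W,V_i)$ are $e^{\beta(\DL-c)}$. Here $c$ is determined by the two normalizing constants, so it depends only on $V_i$. Thus $\eta=\E[\eps_i\mid\DL,V_i]=\tanh(t(\DL-c))$ with $t=\beta/2$. Since $y\tanh y=\psi(\tanh y)+\log\cosh y$,
\[
\E[\eps_i\DL\mid V_i]=\E[\eta(\DL-c)\mid V_i]=\frac{I^{V_i}(\DL;U_i)+\E[\log\cosh(t(\DL-c))\mid V_i]}t.
\]
The right side is at least the infimum in \eqref{eq:B}, and Lemma~\ref{lem:dual} gives the reverse inequality. Averaging over $V_i$ and $i$ completes the proof. \qed

\section{Omitted Proofs in Section~\ref{sec:sco}}\label{app:sco}

We first recall a standard fact \cite{BE02,SSSS09}. Let $A$ minimize the empirical risk on $m$ points plus $\frac\rho2\|w\|^2$, and suppose this objective is $s$-strongly convex. Let $w,w'$ be the outputs on two samples that differ in one point. Adding the two strong convexity inequalities gives $s\|w-w'\|^2\le\frac2m\|w-w'\|$. So $A$ is $\frac2{sm}$-stable, its generalization error is at most $\frac2{sm}$, and its excess risk is at most $\frac\rho2+\frac2{sm}$. Take $\rho=s=m^{-1/2}$ on $\cC_0$, and $\rho=0$, $s=\frac18$ on $\cC_1$. Then $A$ is $\gamma$-stable with
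\begin{equation}\label{eq:erm}
\gamma+\sup_\mu\Exc_\mu(A)\lesssim m^{-1/(2-\lambda)}\qquad\text{on }\cC_\lambda.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:floor}}

Let $\eta=\E[\eps_i\mid\DL,V_i]$. By Jensen's inequality, the $i$th term of $\sU_\mu(\cA)$ is at most $\E|\DL\,\eta|$. We bound this quantity conditionally on $V_i$.

Since $\Psi_\phi$ and $\Psi_\phi^*$ are even, $t|\DL\,\eta|\le\Psi_\phi(\eta)+\Psi_\phi^*(t\DL)$. This handles Theorem~\ref{thm:main} with $c=0$. For the four divergences of Lemma~\ref{lem:series}, Cauchy--Schwarz gives
\[
\E\big[|\DL\,\eta|\bigm|V_i\big]\le\sqrt{\frac2{\phi''(1)}\,\E[\DL^2\mid V_i]\,I_\phi^{V_i}(\DL;U_i)}.
\]
With $V_i$ constant or $V_i=\Zt_i$, this is at most the corresponding term of \eqref{eq:Y} and of \cite[Theorems~3.1--3.3, B.1 and~B.2]{WM24}.

Finally, for a truncation level $\tau$ and conjugate exponents $a,a'$, the $i$th term of \cite[Theorem~4.1]{WM24} is at least
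\[
\big(2\,\E[\DL^2\mathbf 1_{|\DL|\le\tau}]\,I(\DL;U_i)\big)^{1/2}+\|\DL\mathbf 1_{|\DL|>\tau}\|_{a'}\,\|\eta\|_a.
\]
Here $V_i$ is constant, and we used that the generator $|x-1|^a$ has $I_\phi=\E|\eta|^a$. By Cauchy--Schwarz and H\"older, this sum is at least $\E|\DL\,\eta|$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $d=n^4$, let $\cW$ be the unit ball of $\R^d$, and let $\cZ=\{\pm d^{-1/2}\}^d\times\{0,1\}$. The loss
\begin{equation}\label{eq:hard}
\ell(w,(x,b))=\frac18\Big(\frac\lambda2\|w\|^2-\ip wx+1+5b\Big)
\end{equation}
defines a problem in $\cC_\lambda$. For $p\in[-1,1]^d$, let $\mu_p$ give $x$ independent coordinates with mean vector $\theta=p/\sqrt d$, and let $b$ be an independent fair bit.

Set $\tau=32\alpha$ if $\lambda=0$ and $\tau=8\sqrt\alpha$ if $\lambda=1$, so that $\tau^2\le\frac12$. Define $\beta$ by $2\beta=\tau^{-2}-1\ge\frac12\tau^{-2}$. Draw the coordinates of $p$ independently with density proportional to $(1-t^2)^{\beta-1}$ on $(-1,1)$. Expectations below include this prior. The beta moments give $\E\|\theta\|^2=\tau^2$ and $\E\|\theta\|^4\le3\tau^4$, and hence $\E\|\theta\|\ge\tau/\sqrt3$ by H\"older's inequality.

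\emph{Two moment estimates.} Write $\Zt_{i,u}=(x_{i,u},b_{i,u})$ and $H_i=\ip W{x_{i,0}-x_{i,1}}\in[-2,2]$. By beta--binomial conjugacy, $\E[\theta\mid S,W]=\sum_ix_{i,U_i}/(n+2\beta)$. Therefore
\[
\sum_i\E[\eps_iH_i]=\sum_i\E\ip W{x_{i,U_i}-\theta}=2\beta\,\E\ip W\theta\ .
\]
The Gram matrix of the vectors $x_{i,0}-x_{i,1}$ has diagonal entries at most $4$, and off-diagonal entries with second moment at most $4/d$. Bounding its off-diagonal part in Frobenius norm gives
\[
\sum_i\E H_i^2\le4\,\E\|W\|^2+2n/\sqrt d=4\,\E\|W\|^2+2/n.
\]

\emph{Using accuracy.} If $\lambda=0$, accuracy gives $\E\ip W\theta\ge\E\|\theta\|-8\alpha\ge\tau/4$. The first sum is then at least $1/(8\tau)$, and the second is at most $6$. If $\lambda=1$, accuracy gives $\E\|W-\theta\|^2\le16\alpha=\tau^2/4$. Hence $\E\ip W\theta\ge\tau^2/2$ and $\E\|W\|^2\le9\tau^2/4$. The first sum is then at least $1/4$, and the second is at most $10\tau^2$. In both cases $\zeta_i=\E[\eps_i\mid H_i,p]$ satisfies, by Cauchy--Schwarz,
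\[
\sum_i\E\zeta_i^2\ge\frac{(\sum_i\E[\eps_iH_i])^2}{\sum_i\E H_i^2}\ge\frac1{384\,\tau^2}.
\]

\emph{Passing to $\sU$.} We have $8\DL=H_i+5(b_{i,1}-b_{i,0})$. So $\DL$ determines both $H_i$ and the event $O_i=\{b_{i,0}\ne b_{i,1}\}$, and $|\DL|\ge\frac38$ on $O_i$. The bit of the unselected point is fair and independent of $(p,S,\eps_i,H_i)$. Thus $O_i$ has probability $\frac12$ and is independent of $(p,\eps_i,H_i)$. With $\eta_i=\E[\eps_i\mid\DL,p]$ and $|\zeta_i|\le1$,
\[
\E|\DL\,\eta_i|\ge\tfrac38\E[\mathbf 1_{O_i}\eta_i\zeta_i]=\tfrac38\E[\mathbf 1_{O_i}\eps_i\zeta_i]=\tfrac3{16}\E\zeta_i^2.
\]
The prior average of $\sU_{\mu_p}(\cA)$ is therefore $\gtrsim1/(n\tau^2)\asymp1/(n\alpha^{2-\lambda})$, which proves the implication.

\emph{Rates.} Take $\alpha=n^{-1/(3-\lambda)}$. Every algorithm has either worst-case excess risk above $\alpha$ or worst-case $\sU\gtrsim\alpha$. This gives the lower bounds on $\cR_n$. Conversely, run the algorithm of \eqref{eq:erm} on the first $m=\lceil n^{(2-\lambda)/(3-\lambda)}\rceil$ points. The terms of \eqref{eq:WM} vanish for $i>m$ and are at most $2$ otherwise. So the excess risk plus the bound is $\lesssim m^{-1/(2-\lambda)}+m/n\lesssim\alpha$. \qed

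\subsection{Proof of Lemma~\ref{lem:resample}}

\emph{The rule.} Put
\[
J=\lceil\log_{4/3}\log_2m\rceil,\qquad Q=6^{J+1},\qquad M_j=6^{J+1-j}\quad(0\le j\le J),
\]
and let $N_0=4$ and $N_{j+1}=\lfloor N_j^{3/2}\rfloor$. Since $N_{j+1}\ge N_j^{4/3}$, we have $N_J\ge m^2$. Also $\log_2m\le Q\lesssim\log^{6.25}m$.

For each level $j\in\{0,\dots,J\}$, form an $(M_j,Q)$-pool from fresh points, and draw $N_j$ of its arrays independently and uniformly. The $k$th group consists of all points in the candidates for row $k$, so its size is $Q\sum_jM_j\le2Q^2$. Then draw $m^2$ tuples independently. For each tuple, choose uniformly a level $j$, then one of its $N_j$ drawn arrays, then one entry from every row of that array.

Each tuple has law $\mu^m$. Hence $\E X=0$, and $\E X^2\le m\gamma^2$ by Jensen's inequality. For the fourth moment we may assume $\mu^mg=0$.

\emph{Second moment of one level.} Let $X_j$ be the mean of $F_{M_j}$ over the $N_j$ arrays drawn at level $j$. Let $\bar F_j=\Av[F_{M_j}]$ be its conditional mean given the pool. Put $v_j=\sN(1/M_j)/N_j$ and $v=\max_jv_j$. By Lemma~\ref{lem:hyper},
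\begin{equation}\label{eq:second}
\E X_j^2=v_j+(1-1/N_j)\,\E\bar F_j^2\ge v_j.
\end{equation}

\emph{Fourth moment of one level.} The variable $\bar F_j$ is $F_{QM_j}$ evaluated on the array that concatenates all candidates for each row. Since $QM_j\ge6M_0$, \eqref{eq:array} gives
\[
\E\bar F_j^4\le\big(\sN(1/M_0)+\gamma^2\big)^2=(4v_0+\gamma^2)^2.
\]
Applying \eqref{eq:four} conditionally on the pool,
\begin{equation}\label{eq:split}
\E(X_j-\bar F_j)^4\le3N_j^{-2}\,\E\big(\Av[F_{M_j}^2]\big)^2+16N_j^{-3}\,\E F_{M_j}^4.
\end{equation}
Let $r=(1+5/Q)/M_j\le\frac12$. Splitting the sum that defines $\sN(r)$ at $|B|=Q$ gives
\[
\sN(r)\le e^5\sN(1/M_j)+2^{-Q}m\gamma^2\le e^5\sN(1/M_j)+\gamma^2.
\]
By \eqref{eq:pool}, the first term on the right of \eqref{eq:split} is thus at most $3(e^5v_j+2\gamma^2)^2$.

The second term is controlled by the variance of the next level. For $j<J$ we have $6/M_j=1/M_{j+1}$ and $N_j^3\ge N_{j+1}^2$, so \eqref{eq:array} bounds it by $16(v_{j+1}+\gamma^2)^2$. For $j=J$ it is at most $16(m\gamma)^4/m^6\le16\gamma^4$. Altogether, $\E X_j^4\lesssim(v+\gamma^2)^2$ for every $j$.

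\emph{Combining the levels.} Let $\bar X=\frac1{J+1}\sum_jX_j$. By convexity, $\E\bar X^4\lesssim(v+\gamma^2)^2$. The $X_j$ are independent and centered, so \eqref{eq:second} gives $v\le(J+1)^2\,\E\bar X^2$.

Given the drawn arrays, $X-\bar X$ is the mean of $m^2$ i.i.d.\ centered variables bounded by $m\gamma$. Hence $\E X^2\ge\E\bar X^2$ and $\E(X-\bar X)^4\lesssim\gamma^4$. It follows that $\E X^4\lesssim(J+1)^4(\E X^2+\gamma^2)^2$. Since $J+1\lesssim\log\log8m$, the lemma is proved. \qed

\subsection{Proof of Theorem~\ref{thm:convert} and Corollary~\ref{cor:rates}}\label{app:convert}

Let $\cA$ be the algorithm \eqref{eq:alg}. It uses $O(Km\log^{12.5}m)=O(m\log^{14}m)$ points and $2Km^2$ outputs of $A$. Every tuple has law $\mu^m$ and the weights are independent of the tuples. Convexity of $L_\mu$ therefore gives $\Exc_\mu(\cA)\le\Exc_\mu(A)$.

Let $\bar w=\mu^mA\in\cW$ and $b(z)=\mu^m[\ell(A(\cdot),z)]-\ell(\bar w,z)\ge0$. Since $L_\mu(\bar w)\ge\inf_\cW L_\mu$,
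\begin{equation}\label{eq:jensengap}
\E_{Z\sim\mu}b(Z)\le\Exc_\mu(A).
\end{equation}
Fix $i$, condition throughout on $\Zt_i=(z_0,z_1)$, and put $b=b(z_0)+b(z_1)$. We will show that
\begin{equation}\label{eq:goal}
\Var(\DL)\,I(\DL;U_i)\lesssim K^2\kappa\,(b+\gamma)^2.
\end{equation}
As $K\sqrt\kappa\lesssim\log^2m$, the theorem follows by taking square roots, averaging over $\Zt_i$ and using \eqref{eq:jensengap}.

\paragraph{Step 1: A Reference Run}
Let $Z^\circ\sim\mu$ be a fresh point. Let $\omega$ collect $Z^\circ$, the training points $(Z_j)_{j\ne i}$ and the random choices of the resampling rule. Then $\omega$, $T=(T_k)_{k\le K}$ and $U_i$ are independent.

From now on, $\nu_k$ and $Y_k$ refer to the run with $Z^\circ$ in position $i$. The $\nu_k$ are thus i.i.d.\ and satisfy Lemma~\ref{lem:resample}. For $t\in[0,1]^K$, let $W(t)$ be the output \eqref{eq:alg} of this run with weights $t$. Let $Y_k^u$ and $W^u(t)$ be the same objects with $z_u$ in position $i$. The actual output is $W^{U_i}(T)$.

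Position $i$ affects at most one $\nu_k$, and at most one coordinate of each of its tuples. By stability, $\sum_k\|Y_k^u-Y_k\|\le\gamma$. So $W^u(t)-W(t)$ has norm at most $\gamma$ and is $\gamma$-Lipschitz in each $t_k$.

\paragraph{Step 2: An Affine Part and a Remainder}
Each $\ell(\cdot,z_a)$, $a\in\{0,1\}$, extends to a convex $1$-Lipschitz function on the whole space. It therefore has a subgradient $\nabla_a$ at $\bar w$ of dual norm at most $1$. The function
\[
D_a(w)=\ell(w,z_a)-\ell(\bar w,z_a)-\ip{\nabla_a}{w-\bar w}
\]
is nonnegative, convex and $2$-Lipschitz, and $\mu^m[D_a\circ A]=b(z_a)$. Put
\[
X_k=\ip{\nabla_1-\nabla_0}{Y_k-\bar w},\qquad \sigma^2=\E X_1^2,\qquad c=\ell(\bar w,z_1)-\ell(\bar w,z_0).
\]
The $X_k$ are i.i.d., and Lemma~\ref{lem:resample} applies to them with stability constant $2\gamma$. In particular they are centered and $\sigma^2\le4m\gamma^2$. We have $\DL=c+\Lambda(T)+e_{U_i}(T)$, where
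\begin{align*}
\Lambda(t)&=\frac1K\sum_{k=1}^K\big(t_kX_{2k-1}+(1-t_k)X_{2k}\big),\\
e_u(t)&=\ip{\nabla_1-\nabla_0}{W^u(t)-W(t)}+D_1(W^u(t))-D_0(W^u(t)).
\end{align*}

Let $g=(D_0+D_1)\circ A$ and $R=2\gamma+\frac1K\sum_{k\le2K}\nu_kg$, which is a function of $\omega$. By convexity, $0\le D_a(W^u(t))\le R$ on $[0,1]^K$. A convex function from $[0,1]$ to $[0,R]$ is $4R$-Lipschitz on $[\frac14,\frac34]$. Together with Step~1, this shows that
\begin{equation}\label{eq:rem}
|e_u|\le2R,\qquad e_u\text{ is $9R$-Lipschitz in each }t_k\in[\tfrac14,\tfrac34].
\end{equation}
Since $\Lambda(T)$ is a convex combination of the $X_k$ with independent weights,
\begin{equation}\label{eq:varbound}
\Var(\DL)\le\E(\DL-c)^2\le2\sigma^2+8\,\E R^2.
\end{equation}

\paragraph{Step 3: The Remainder Is Small}
The function $g$ is nonnegative and $4\gamma$-stable, with mean $b$. Thus $\xi=\nu_1g-b$ has $\E|\xi|\le2b$. If $\E\xi^2>16\gamma^2$, Lemma~\ref{lem:resample} gives $\E\xi^4\le4\kappa(\E\xi^2)^2$. H\"older's inequality $(\E\xi^2)^3\le(\E|\xi|)^2\,\E\xi^4$ then yields $\E\xi^2\le16\kappa b^2$. In either case,
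\begin{equation}\label{eq:R}
\E R^2\lesssim\kappa\,(b+\gamma)^2.
\end{equation}

\paragraph{Step 4: A Large Variance Masks the Remainder}
If $\sigma\le2\gamma$, then \eqref{eq:goal} follows from \eqref{eq:varbound}, \eqref{eq:R} and $I(\DL;U_i)\le\log2$. Assume that $\sigma>2\gamma$. Lemma~\ref{lem:resample} gives $\E X_1^4\le4\kappa\sigma^4$. So $(X_1-X_2)^2$ has mean $2\sigma^2$ and second moment at most $64\kappa\sigma^4$. By the Paley--Zygmund inequality,
\[
P\big(|X_1-X_2|\ge\sigma\big)\ge\frac14\cdot\frac{4\sigma^4}{64\kappa\sigma^4}=\frac1{64\kappa}.
\]
The $K$ pairs are independent and $K\ge64\kappa\log m$. Hence, with probability at least $1-1/m$, some $k$ has $|X_{2k-1}-X_{2k}|\ge\sigma$. Let $k^*$ be the first such index, or $1$ if there is none. It is a function of $\omega$.

Condition on $\omega'=(\omega,(T_k)_{k\ne k^*})$. The variables $T_{k^*}$ and $U_i$ remain independent with their original laws. When a suitable index exists, $\Lambda$ is affine in $T_{k^*}$ with a slope of size at least $\sigma/K$, and it does not involve $U_i$. Subtract the constant term of $c+\Lambda$ from $\DL$ and divide by this slope. By \eqref{eq:rem}, the result has the form in Lemma~\ref{lem:smooth} with $\delta=9KR/\sigma$. As $\omega'$ is independent of $U_i$,
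\[
I(\DL;U_i)\le I(\DL;U_i\mid\omega')\lesssim\frac{K^2\,\E R^2}{\sigma^2}+\frac1m.
\]
Combine this with \eqref{eq:varbound}, $I(\DL;U_i)\le\log2$ and $\sigma^2\le4m\gamma^2$:
\[
\Var(\DL)\,I(\DL;U_i)\le2\sigma^2I(\DL;U_i)+8\,\E R^2\lesssim K^2\,\E R^2+\gamma^2.
\]
By \eqref{eq:R}, this proves \eqref{eq:goal} and the theorem.

For Corollary~\ref{cor:rates}, apply the theorem to the algorithm of \eqref{eq:erm} with $m=\lfloor n/(C\log^{14}n)\rfloor$. The excess risk is $\lesssim(n^{-1}\log^{14}n)^{1/(2-\lambda)}$, and $\sV$ obeys the same bound with an extra factor $\log^2n$. \qed

\subsection{Proof of Proposition~\ref{prop:sd}}

Use the loss \eqref{eq:hard} with $d=1$, and distributions with $b=0$ and $\E x=\theta$. Suppose the worst-case excess risk is at most $\alpha\le\frac1{128}$. Let $h(\theta)=\E_\theta W$, which is a polynomial in $\theta$.

If $\lambda=0$, accuracy gives $h(16\alpha)\ge\frac12$ and $h(-16\alpha)\le-\frac12$. So $h'(\theta)\ge1/(32\alpha)$ for some $|\theta|\le\frac12$. If $\lambda=1$, accuracy gives $|h(\theta)-\theta|\le4\sqrt\alpha$. So $h'(\theta)\ge1-8\sqrt\alpha\ge\frac14$ for some $|\theta|\le\frac12$. At this $\theta$, the Cram\'er--Rao inequality gives
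\begin{equation}\label{eq:CR}
\Var W\ge\frac{(1-\theta^2)\,h'(\theta)^2}n\gtrsim\frac1{n\,\alpha^{2-2\lambda}}.
\end{equation}

The two entries of $\Zt_i$ differ with probability at least $\frac38$. Given such a pair, $Z_i$ is uniform on the two possible points, so the conditional law of $W$ dominates $\frac12P_W$. For such a pair,
\[
\Var(\DL\mid\Zt_i)=\tfrac1{16}\Var(W\mid\Zt_i)\ge\tfrac1{32}\Var W.
\]
Therefore $\mathsf S_\mu(\cA)\gtrsim n^{-1/2}\alpha^{\lambda-1}$. Taking $\alpha=n^{-1/4}$ for $\lambda=0$ and $\alpha=\frac1{128}$ for $\lambda=1$ proves the proposition.

Finally, $\Var W\le1$ for $\lambda=0$ and $\Var W\le16\alpha$ for $\lambda=1$. So \eqref{eq:CR} also gives the minimax lower bounds $\alpha\gtrsim n^{-1/2}$ and $\alpha\gtrsim n^{-1}$, which match \eqref{eq:erm}. \qed

\end{document}
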